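\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fB}{\mathfrak B}
\newcommand{\sE}{\mathsf E}
\newcommand{\bs}{\mathbf s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf State Estimate Feedback in Stochastic Linear Quadratic Stackelberg Differential Games with General Overlapping Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

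\noindent{\bf Abstract:}\quad We study the open-loop stochastic linear quadratic Stackelberg game with bounded deterministic coefficients, with the state and both controls in the diffusion. Each player's information is a given right-continuous subfiltration of the Brownian filtration. We assume that the follower's cost is uniformly convex under full information, and that the leader has nonnegative state weights and a uniformly positive control weight. For one particular pair of filtrations, Shi, Wang and Xiong represented each equilibrium control by two filtering estimates, assuming four invertibility conditions and the solvability of a Riccati system. We prove two results. First, suppose that the players' conditional expectations commute with averaging out the noise on any time interval, as they do for deterministic delays and for correlated linear observations of the noise. Then a hierarchy of Riccati equations has a unique regular solution on every finite horizon, and it gives the equilibrium in feedback form. Second, among all pairs of filtrations, we characterize those for which the two-estimate representation holds in every such game, with bounded deterministic gains that depend only on present and future coefficients. A principal-agent problem with reporting lags is solved explicitly.

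\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg differential game, overlapping information, delayed information, Riccati equation, Wiener chaos, stochastic filtering

\section{Introduction}

The symbols $\ip{\cdot}{\cdot}$ and $|\cdot|$ stand for the Euclidean scalar product and norm. For a matrix, $|\cdot|$ is the operator norm and $\top$ is transposition. Norms in $L^2$ spaces are written $\|\cdot\|$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\R^d$.

\subsection{Motivation}

Private information is often private only for a while, as in the following example.

\begin{example}[Principal-agent problem with reporting lags]\label{ex:pa}
The gap $x(\cdot)$ between the output of a project and its target follows
\begin{equation}\label{pa}
dx(t)=[u_1(t)+u_2(t)]dt+\sum_{i=1}^3\sigma_idW_i(t),\qquad x(0)=x_0.
\end{equation}
The agent (player 1) supplies the effort $u_1$, after the principal (player 2) has committed to a support policy $u_2$. Player $j$ minimizes $\frac12\E[\int_0^Tu_j^2dt+g_jx(T)^2]$, where $g_j>0$. Both see $W_3$. The agent sees $W_1$ at once and learns $W_2$ with a lag $\theta_1$. The principal sees $W_2$ at once and learns $W_1$ with a lag $\theta_2$.
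\end{example}

When $\theta_1,\theta_2\ge T$, this is the overlapping information of Shi, Wang and Xiong \cite{SWX}. In their theorem a player uses two quantities: his estimate of an enlarged state, and his estimate of the other player's estimate. With shorter lags, the principal's reaction to a private shock should also depend on the date at which the agent will hear of it. We are led to ask for which information structures the representation of \cite{SWX} holds, and what can replace it when it fails.

\subsection{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\F_t\}$. Let $\F^t$ be the completed $\sigma$-field generated by its increments after time $t$. The state $x(\cdot)\in\R^n$ solves
\begin{equation}\label{state}
dx=(A_0x+B_0u_1+C_0u_2)dt+\sum_{i=1}^d(A_ix+B_iu_1+C_iu_2)dW_i,\qquad x(0)=x_0\in\R^n.
\end{equation}
The follower ($j=1$) and the leader ($j=2$) have the costs
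\begin{equation}\label{cost}
J_j(u_1,u_2)=\frac12\E\Big[\int_0^T\big(\ip{Q_jx}{x}+\ip{N_ju_j}{u_j}\big)dt+\ip{G_jx(T)}{x(T)}\Big].
\end{equation}
All coefficients are deterministic, bounded and Borel in time, and $Q_j,N_j,G_j$ are symmetric.

The information of player $j$ is an arbitrary complete right-continuous filtration $\mathcal G^j_t\subset\F_t$, which does not depend on the controls. We put $\E^j_t=\E[\,\cdot\,|\mathcal G^j_t]$ and
\[
\mathcal U_j=\big\{u\in L^2_\F(0,T;\R^{k_j}):\ u(t)=\E^j_tu(t)\text{ for a.e. }t\big\}.
\]
For each $u_2\in\mathcal U_2$ the follower minimizes $J_1$ over $\mathcal U_1$. The leader anticipates this response and minimizes $J_2$ over $\mathcal U_2$. The resulting pair $(u_1^*,u_2^*)$ is a \emph{Stackelberg equilibrium}. The following assumptions, with some $\delta>0$, are in force everywhere.

\vspace{1mm}
\noindent{\bf (A1)}\quad{\it The equation
\begin{equation}\label{Sigma}
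\dot\Sigma+\Sigma A_0+A_0^\top\Sigma+\sum_{i=1}^dA_i^\top\Sigma A_i+Q_1-\Theta^\top\overline N_1\Theta=0,\qquad\Sigma(T)=G_1,
\end{equation}
where $\overline N_1=N_1+\sum_{i=1}^dB_i^\top\Sigma B_i$ and $\Theta=-\overline N_1^{-1}(B_0^\top\Sigma+\sum_{i=1}^dB_i^\top\Sigma A_i)$, has a symmetric solution with $\overline N_1(t)\ge\delta I$ for all $t$.}

\vspace{1mm}
\noindent{\bf (A2)}\quad{\it $G_2\ge0$, and $Q_2(t)\ge0$, $N_2(t)\ge\delta I$ for all $t$.}
\vspace{1mm}

These are the uniform versions of assumption (A2.1) and of the leader's sign conditions in \cite{SWX}. By Sun, Li and Yong \cite{SLY}, (A1) is equivalent, up to null sets of times, to uniform convexity of $J_1$ in $u_1$ under full information. In particular it holds if $Q_1,G_1\ge0$ and $N_1\ge\delta I$.

Our Riccati theory needs one hypothesis on the information. It will be mentioned whenever it is used.

\vspace{1mm}
\noindent{\bf (H)}\quad{\it Every $\E^j_r$ commutes with $\E[\,\cdot\,|\F_t\vee\F^s]$ for all $0\le t<s\le T$.}
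\vspace{1mm}

The main example is \emph{linear information}. Here $\mathcal G^j_t$ is generated by
\begin{equation}\label{linear}
\int_0^T\ip{\Pi_j(t,s)f(s)}{dW(s)},\qquad f\in L^2(0,T;\R^d),
\end{equation}
where $\Pi_j(t,s)$ is a Borel family of orthogonal projections of $\R^d$, nondecreasing and right-continuous in $t$, and zero for $s>t$. Thus $\Pi_j(t,s)dW(s)$ is what player $j$ knows at time $t$ about the shock at time $s$. The projections of the two players need not commute. The model of \cite{SWX} is $d=3$, $\Pi_1=\mathrm{diag}(1,0,1)$ and $\Pi_2=\mathrm{diag}(0,1,1)$ for $s\le t$.

\subsection{Literature review and the contribution of this paper}

Stochastic linear quadratic (LQ) Stackelberg games go back to Bagchi and Ba\c sar \cite{BB}. Yong \cite{Yong} allowed controls in the diffusion. He doubled the state and obtained a feedback representation, provided that a Riccati equation for the leader is solvable. Under full information, Bensoussan, Chen and Sethi \cite{BCS} solved such an equation for control independent diffusions under additional conditions. Sun, Wang and Wen \cite{SWW} treated zero-sum games, and Hu, Ji and Xue \cite{HJX} studied Riccati equations for forward-backward LQ control. L\"u, Ma and Wang \cite{LMW} obtained global results in several cases for a different, closed-loop, solution concept. Solvability of the leader's equation remains a hypothesis in recent work such as \cite{CS}.

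Shi, Wang and Xiong considered nested information in \cite{SWX16} and overlapping information in \cite{SWX}, which is the closest work to ours. Their main theorem \cite[Section 2.2]{SWX} gives the equilibrium in the form
\begin{equation}\label{two}
\begin{aligned}
u_1^*(t)&=F_1(t)\E^1_tX(t)+F_2(t)\E^1_t\E^2_tX(t),\\
u_2^*(t)&=F_3(t)\E^2_tX(t)+F_4(t)\E^2_t\E^1_tX(t),
\end{aligned}
\end{equation}
where $X=(x,p)$ consists of the state and a multiplier. It assumes four invertibility conditions, (A2.2)--(A2.5), and the solvability of a Riccati system, which is left open. The corresponding question is also left open in the extension by Si and Shi \cite{SS} to two leaders and two followers. Meng and Shi \cite{MS} studied delays in the dynamics, and Zheng and Shi \cite{ZS} studied partial observation. For teams in discrete time with additive noise, Lamperski and Lessard \cite{LL} handled communication delays by sorting the shocks according to who knows them. Babichenko \cite{Bab} describes higher-order beliefs in Gaussian games by kernels on the primitive shocks.

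Under (A1) and (A2) we prove the following.

(i) Under (H), a hierarchy of Riccati equations has a unique regular solution on $[0,T]$, and the equilibrium is a bounded linear feedback of the random variable $X(t)$ (Theorem \ref{th:leader}). Invertibility is a conclusion, and the bounds do not depend on the information.

(ii) For arbitrary filtrations, without (H), we give a necessary and sufficient condition for \eqref{two} to hold in every game, with bounded deterministic gains whose values at time $t$ depend only on the data on $[t,T]$ (Theorem \ref{th:iff}). The condition holds for the information of \cite{SWX}, for periodic pooling of information, and for some non-Gaussian observations. It fails for lagged sharing, for imperfectly correlated observations and for discrete sampling.

(iii) For arbitrary deterministic delays, the hierarchy closes as a family of $2n\times2n$ equations indexed by two dates (Theorem \ref{th:delay}). For the information of \cite{SWX} four equations remain, and \eqref{two} follows with none of the extra hypotheses made there. These four equations differ from the ones printed in the arXiv version of \cite{SWX}, for the reason given in Remark \ref{rem:source}.

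(iv) Example \ref{ex:pa} is solved in closed form.

Several ideas in the proofs are borrowed. The doubled state is from \cite{Yong}, and the use of a multiplier as a state variable of a value function is familiar from recursive contracts \cite{MM}. Continuing a Riccati solution by bounds on the value is a standard method; see \cite{Sun} for zero-sum games. The dates in Section 3 are a continuous-time counterpart of the information graph of \cite{LL}.

Section 2 treats the follower, the leader and the characterization in turn. Section 3 deals with delays, Section 4 with the principal-agent problem, and Section 5 lists what remains open.

\section{Main results}

We use the Wiener chaos expansion \cite{Gui,Nua}. Let $\Lambda$ be the set of finite increasing sequences $\bs=(s_1,\dots,s_l)$ in $(0,T)$, including the empty one, and put $|\bs|=l$. Let $d\bs$ be Lebesgue measure on each simplex, with unit mass at $\emptyset$. A square integrable random variable $\xi$ is the sum of the iterated It\^o integrals of its \emph{kernel} $\xi(\bs)\in(\R^d)^{\otimes|\bs|}$. The map from $\xi$ to its kernel is unitary, so $\E|\xi|^2=\int_\Lambda|\xi(\bs)|^2d\bs$. Vectors are treated componentwise. The exponentials
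\[
\cE(f)=\exp\Big(\int_0^T\ip{f}{dW}-\frac12\int_0^T|f|^2ds\Big)
\]
have kernels $f(s_1)\otimes\dots\otimes f(s_l)$. They span a dense subspace when $f$ runs through a dense subset of $L^2(0,T;\R^d)$. The next lemma takes the place of the usual filtering equations.

\begin{lemma}\label{lem:chaos}
{\rm(a)} Let $X(r)=X_0+\int_t^rb\,dr'+\sum_i\int_t^rz_i\,dW_i$, where $X_0$ is deterministic and $b,z_i$ are square integrable and adapted to the increments of $W$ after $t$. Put $z=\sum_i\mathbf e_i\otimes z_i$. Then, for $\bs\subset(t,s)$ and $s\le r$, a version of the kernel of $X$ is
\[
X(r,\emptyset)=X_0+\int_t^rb(r',\emptyset)dr',\qquad X(r,(\bs,s))=z(s,\bs)+\int_s^rb(r',(\bs,s))dr'.
\]
{\rm(b)} Hypothesis {\rm(H)} holds if and only if there are orthogonal projections $\pi_j(r,\bs)$ of $(\R^d)^{\otimes|\bs|}$, Borel in $(r,\bs)$, such that $(\E^j_r\xi)(\bs)=\pi_j(r,\bs)\xi(\bs)$.

\noindent{\rm(c)} Linear information satisfies {\rm(H)}, with $\pi_j(r,\bs)=\Pi_j(r,s_1)\otimes\dots\otimes\Pi_j(r,s_l)$.
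\end{lemma}

\begin{proof}
Part (a) follows from the definition of iterated integrals and Fubini's theorem.

(b) The operator $\E[\,\cdot\,|\F_t\vee\F^s]$ multiplies kernels by the indicator of $\{\bs:\bs\cap(t,s]=\emptyset\}$. This gives sufficiency. Countably many of these sets separate the points of $\Lambda$, so they generate its Borel $\sigma$-field. Under (H), $\E^j_r$ therefore commutes with multiplication by every bounded Borel function of $\bs$. Such an operator is multiplication by a matrix function \cite[Section IV.8]{Tak}, here with projections as values. Outside one null set of $\bs$, these projections increase along rational $r$. Their right limits give a jointly Borel version, because the filtration is right-continuous.

(c) Gaussian conditioning gives $\E^j_r\cE(f)=\cE(\Pi_j(r,\cdot)f)$. Now compare kernels.
\end{proof}

\subsection{Problem of the follower}

We need estimates that are uniform over a family of games. An \emph{auxiliary game} is given by a starting time $t\in[0,T]$, a Euclidean space $\sE$, and arbitrary closed subspaces $U_j\subset L^2_\F(t,T;\sE\otimes\R^{k_j})$. Its state equation and costs are \eqref{state} and \eqref{cost} on $[t,T]$, with an initial state $\xi\in L^2(\F_t;\sE\otimes\R^n)$. Here and below a coefficient $M$ acts as $I_\sE\otimes M$, which has the same norm. The letter $c$ denotes positive constants that depend only on $T,d,\delta$ and on bounds for the coefficients and $\Sigma$. In particular they do not depend on $t$, $\sE$, $U_1$ or $U_2$.

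For $z=(\xi,u_1,u_2)$, let $b_j$ be the symmetric bilinear form with $b_j(z,z)=2J_j$. The standard estimate for linear SDEs gives $|b_j(z,z')|\le c\|z\|\|z'\|$. For $z=(\xi,u,0)$, It\^o's formula and \eqref{Sigma} give
\begin{equation}\label{square}
b_1(z,z)=\E\ip{\Sigma(t)\xi}{\xi}+\E\int_t^T\ip{\overline N_1(u-\Theta x)}{u-\Theta x}dr.
\end{equation}
When $\xi=0$, the state solves a linear SDE with coefficients $A_i+B_i\Theta$ and input $u-\Theta x$. Hence $\|u\|\le c\|u-\Theta x\|$, and
\begin{equation}\label{coercive}
b_1\big((0,u,0),(0,u,0)\big)\ge c^{-1}\|u\|^2.
\end{equation}
By the Lax--Milgram lemma, $J_1$ has a unique minimizer $u_1=\rho(\xi,u_2)$ in $U_1$. It is characterized by
\begin{equation}\label{response}
b_1\big((\xi,u_1,u_2),(0,v,0)\big)=0\qquad\text{for all }v\in U_1.
\end{equation}
For deterministic $\xi,\chi$, define a matrix $S$ by $\ip{S\xi}{\chi}=b_1((\xi,\rho(\xi,0),0),(\chi,0,0))$. By \eqref{response}, the second argument may be replaced by $(\chi,\rho(\chi,0),0)$. So $S$ is symmetric, and \eqref{square} bounds it from below. We have proved the following.

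\begin{theorem}\label{th:follower}
Assume {\rm(A1)}. In every auxiliary game the follower has a unique optimal response $\rho(\xi,u_2)$. The map $\rho$ is linear with norm at most $c$, and $\Sigma(t)\le S\le cI$.
\end{theorem}

\subsection{Problem of the leader}

We attach a multiplier $v\in U_1$ to the constraint \eqref{response}. Let $p$ be the state that belongs to $(\chi,v,0)$, and put
\[
X=(x,p),\qquad\Xi=(\xi,\chi),\qquad w=(u_1,u_2,v)\in U_1\times U_2\times U_1.
\]
Define
\begin{gather*}
\cA_i=\begin{pmatrix}A_i&0\\0&A_i\end{pmatrix},\qquad
\cB_i=\begin{pmatrix}B_i&C_i&0\\0&0&B_i\end{pmatrix},\qquad
\cN=\begin{pmatrix}0&0&N_1\\0&N_2&0\\N_1&0&0\end{pmatrix},\\
\cQ=\begin{pmatrix}Q_2&Q_1\\Q_1&0\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}G_2&G_1\\G_1&0\end{pmatrix}.
\end{gather*}
Then
\begin{equation}\label{X}
dX=(\cA_0X+\cB_0w)dr+\sum_{i=1}^d(\cA_iX+\cB_iw)dW_i,\qquad X(t)=\Xi.
\end{equation}
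With $z=(\xi,u_1,u_2)$, the leader's Lagrangian is
\begin{equation}\label{Lag}
\begin{aligned}
\cL(\Xi,w)&=b_2(z,z)+2b_1\big(z,(\chi,v,0)\big)\\
&=\E\Big[\int_t^T\big(\ip{\cQ X}{X}+\ip{\cN w}{w}\big)dr+\ip{\mathbf GX(T)}{X(T)}\Big].
\end{aligned}
\end{equation}
Let $\fB_t$ be the symmetric bilinear form of $\cL$. We call $w$ a \emph{critical point} for $\Xi$ if $\fB_t((\Xi,w),(0,w'))=0$ for all admissible $w'$. The five steps below prove Theorem \ref{th:leader}. The first two apply to every auxiliary game.

\vspace{2mm}
{\bf Step 1. The critical point.}\quad We claim that for each bounded linear functional $\varphi$ there is a unique $w$ with
\begin{equation}\label{Hess}
\fB_t\big((0,w),(0,w')\big)=\varphi(w')\ \text{ for all }w',\qquad\text{and that}\qquad\|w\|\le c\|\varphi\|.
\end{equation}
Make the boundedly invertible change of variables $u_1=\rho(0,u_2)+\bar u$. Write $Zu=(0,\rho(0,u),u)$ and $\iota u=(0,u,0)$. By \eqref{response}, the left side of the equation is
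\[
b_2(Zu_2+\iota\bar u,Zu_2'+\iota\bar u')+b_1(\iota\bar u,\iota v')+b_1(\iota v,\iota\bar u').
\]
Testing with $v'$ determines $\bar u$, by \eqref{coercive}. Testing with $u_2'$ then determines $u_2$, because $b_2(Zu,Zu)\ge\delta\|u\|^2$. Testing with $\bar u'$ finally determines $v$. Each of the three has norm at most $c\|\varphi\|$, which proves the claim. In particular every $\Xi$ has a unique critical point. We denote it by $w^t[\Xi]$.

Variation of $v$ shows that $u_1=\rho(\xi,u_2)$ at the critical point. Put $z_u=(\xi,\rho(\xi,u),u)$. By \eqref{response}, for every $u$ and $v$,
\begin{equation}\label{Psi}
\cL\big(\Xi,(\rho(\xi,u),u,v)\big)=b_2(z_u,z_u)+2b_1\big(z_u,(\chi,0,0)\big)=:\Psi(u).
\end{equation}
So $u_2$ is a critical point of the uniformly convex function $\Psi$, hence its unique minimizer. For $\chi=0$, $\Psi/2$ is the leader's cost. Thus the Stackelberg equilibrium exists, is unique, and consists of the first two components of $w^t[(\xi,0)]$.

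\vspace{2mm}
{\bf Step 2. The shape of the critical value.}\quad For deterministic $\Xi$, write the critical value as $\ip{V\Xi}{\Xi}$ with $V$ symmetric. There are operators $q_0,q_1,q_2,\ell$ of norm at most $c$, with $q_0,q_2$ self-adjoint and $q_2\ge\delta I$, such that
\[
\Psi(u)=\ip{q_0\xi}{\xi}+2\ip{q_1\xi}{u}_{U_2}+\ip{q_2u}{u}_{U_2}+2\ip{S\xi+\ell u}{\chi}.
\]
Minimizing over $u$ gives
\begin{equation}\label{V}
V=\begin{pmatrix}\alpha&S+\beta^\top\\S+\beta&-\gamma\end{pmatrix},\qquad
\alpha=q_0-q_1^*q_2^{-1}q_1,\quad\beta=-\ell q_2^{-1}q_1,\quad\gamma=\ell q_2^{-1}\ell^*.
\end{equation}
In particular $|V|\le c$. For $u_\xi=-q_2^{-1}q_1\xi$ we have $\beta\xi=\ell u_\xi$, and (A2) gives $\ip{\alpha\xi}{\xi}=b_2(z_{u_\xi},z_{u_\xi})\ge\delta\|u_\xi\|^2$. Also $\ip{\gamma\chi}{\chi}=\|q_2^{-1/2}\ell^*\chi\|^2$ and $\beta^\top\chi=-q_1^*q_2^{-1}\ell^*\chi$. Therefore $\alpha,\gamma\ge0$ and
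\begin{equation}\label{key}
|\alpha\xi|^2+|\beta\xi|^2\le c\ip{\alpha\xi}{\xi},\qquad|\gamma\chi|^2+|\beta^\top\chi|^2\le c\ip{\gamma\chi}{\chi}.
\end{equation}
These two inequalities will give all the invertibility that we need.

\vspace{2mm}
{\bf Step 3. The Riccati hierarchy and verification.}\quad A \emph{pattern} $\lambda$ consists of a space $\sE=\R^m$ and of orthogonal projections $\pi_j(r,\bs)$ of $\sE\otimes(\R^d)^{\otimes|\bs|}$, $j=1,2$, Borel in $(r,\bs)$. For convenience they are defined for all finite sequences $\bs$ in $[0,T]$, increasing or not. The \emph{shifted pattern} $\lambda\star\bs$ has the space $\sE\otimes(\R^d)^{\otimes|\bs|}$ and the projections $(r,\bs')\mapsto\pi_j(r,(\bs,\bs'))$.

The \emph{game $(t,\lambda)$} is the auxiliary game in which $U_j$ consists of the processes whose kernels vanish unless $\bs\subset(t,r]$ and satisfy $u(r,\bs)=\pi_j(r,\bs)u(r,\bs)$. Let $V(t,\lambda)$ be its matrix \eqref{V}. Under (H), the original game is $(0,\lambda_0)$, where $\lambda_0$ has $\sE=\R$ and the projections of Lemma \ref{lem:chaos}(b), extended by zero outside $\Lambda$.

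Put $\cA=\sum_{i=1}^d\mathbf e_i\otimes\cA_i$, which maps $\R^{2n}$ to $\R^d\otimes\R^{2n}$, and define $\cB,B,C$ in the same way. For a family of symmetric matrices $P(t,\lambda)$ on $\sE\otimes\R^{2n}$, set
\begin{equation}\label{RLK}
\begin{gathered}
P^+(t,\lambda)=P(t,\lambda\star t),\qquad\pi=\mathrm{diag}\big(\pi_1(t,\emptyset),\pi_2(t,\emptyset),\pi_1(t,\emptyset)\big),\\
R=\pi(\cN+\cB^\top P^+\cB)\pi+I-\pi,\qquad L=\pi(\cB_0^\top P+\cB^\top P^+\cA),\qquad K=-R^{-1}L.
\end{gathered}
\end{equation}
Since $R$ commutes with $\pi$, we have $K=\pi K$. The hierarchy is
\begin{equation}\label{Ric}
\dot P+P\cA_0+\cA_0^\top P+\cA^\top P^+\cA+\cQ-L^\top R^{-1}L=0,\qquad P(T,\lambda)=\mathbf G,
\end{equation}
understood in integral form for each $\lambda$. A family is \emph{Borel} if $(t,\bs)\mapsto P(t,\lambda\star\bs)$ is Borel for every $\lambda$. A solution is \emph{regular} if it is Borel and $|P|$ and $|R^{-1}|$ are bounded uniformly in $(t,\lambda)$.

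Let $P$ be a regular solution on $[t,T]$. Take a deterministic $\Xi$ and any admissible $w$ in the game $(t,\lambda)$. For $\bs\in\Lambda$ with $\bs\subset(t,T)$, differentiate
\[
r\longmapsto\ip{P(r,\lambda\star\bs)X(r,\bs)}{X(r,\bs)}
\]
by Lemma \ref{lem:chaos}(a). Integrate from the last point of $\bs$ (from $t$ if $\bs=\emptyset$) to $T$, and then integrate over $\bs$. All terms are integrable, because $P$ and $\dot P$ are bounded. The terminal values add up to $\E\ip{\mathbf GX(T)}{X(T)}$. By Lemma \ref{lem:chaos}(a), the initial values add up to
\[
\ip{P(t,\lambda)\Xi}{\Xi}+\int_t^T\!\!\int_{\bs\subset(t,r)}\big\langle P^+(r,\lambda\star\bs)(\cA X+\cB w)(r,\bs),(\cA X+\cB w)(r,\bs)\big\rangle\,d\bs\,dr.
\]
Hence $\cL(\Xi,w)-\ip{P(t,\lambda)\Xi}{\Xi}$ is the integral over $(r,\bs)$ of
\[
\ip{(\dot P+P\cA_0+\cA_0^\top P+\cA^\top P^+\cA+\cQ)X}{X}+2\ip{LX}{w}+\ip{Rw}{w}.
\]
Here the matrices are evaluated at $(r,\lambda\star\bs)$, and we used $w=\pi w$. By \eqref{Ric},
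\begin{equation}\label{verif}
\cL(\Xi,w)=\ip{P(t,\lambda)\Xi}{\Xi}+\int_t^T\!\!\int_{\bs\subset(t,r)}\ip{R(w-KX)}{w-KX}\,d\bs\,dr.
\end{equation}

Define an operator on random vectors by
\begin{equation}\label{Kop}
(\mathbf K(r)Y)(\bs)=K(r,\lambda\star\bs)Y(\bs).
\end{equation}
It is bounded on $L^2$, uniformly in $r$, and it preserves adaptedness. By Picard iteration, \eqref{X} with $w=\mathbf KX$ has a unique solution. This $w$ is admissible because $K=\pi K$. The expression $w-\mathbf KX$ is affine in the control and vanishes at this $w$. So \eqref{verif} shows that this $w$ is the critical point, and that
\begin{equation}\label{PV}
P(t,\lambda)=V(t,\lambda).
\end{equation}
In particular there is at most one regular solution on any interval $[t_0,T]$.

\vspace{2mm}
{\bf Step 4. Uniform invertibility.}\quad Since $\Sigma$ is Lipschitz, there is $h_0>0$ such that
\[
N_1(r)+B(r)^\top\Sigma(t_0)B(r)\ge\tfrac\delta2I\qquad\text{whenever }|r-t_0|\le h_0.
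\]
For such $r$ and $t_0$, form $R$ at $(r,\lambda)$ with $V(t_0,\lambda\star r)$ in place of $P^+$. We claim that $|R^{-1}|\le c$.

On the kernel of $\pi$, $R$ is the identity. Let $w=(u_1,u_2,v)$ be in the range of $\pi$. Put $Rw=(\varphi_1,\varphi_2,\varphi_3)=\varphi$, $z=Bu_1+Cu_2$ and $y=Bv$. In the notation \eqref{V}, and with $\pi_j=\pi_j(r,\emptyset)$,
\begin{align*}
\varphi_1&=\pi_1\big[N_1v+B^\top(\alpha z+Sy+\beta^\top y)\big],\\
\varphi_2&=\pi_2\big[N_2u_2+C^\top(\alpha z+Sy+\beta^\top y)\big],\\
\varphi_3&=\pi_1\big[N_1u_1+B^\top(Sz+\beta z-\gamma y)\big].
\end{align*}
The mixed terms cancel in the combination
\[
\ip{\varphi_1}{u_1}+\ip{\varphi_2}{u_2}-\ip{\varphi_3}{v}=\ip{N_2u_2}{u_2}+\ip{\alpha z}{z}+\ip{\gamma y}{y}.
\]
Put $\omega=(|\varphi||w|)^{1/2}$. By (A2) and \eqref{key},
\[
|u_2|+|\alpha z|+|\beta z|+|\gamma y|+|\beta^\top y|\le c\,\omega.
\]
Theorem \ref{th:follower} gives $N_1+B^\top SB\ge\frac\delta2I$. Moreover,
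\begin{align*}
\ip{(N_1+B^\top SB)v}{v}&=\ip{\varphi_1}{v}-\ip{\alpha z+\beta^\top y}{Bv},\\
\ip{(N_1+B^\top SB)u_1}{u_1}&=\ip{\varphi_3}{u_1}-\ip{SCu_2+\beta z-\gamma y}{Bu_1}.
\end{align*}
It follows that $|w|\le c(|\varphi|+\omega)$. Young's inequality gives $|w|\le c|\varphi|$, which is the claim.

\vspace{2mm}
{\bf Step 5. Global existence.}\quad Suppose that $t_0=T$, or that a regular solution exists on $[t_0,T]$. By \eqref{PV}, the value at $t_0$ is $V(t_0,\cdot)$, and this family is Borel. Consider the symmetric Borel families on $[(t_0-h)\vee0,t_0]$, where $h\le h_0$, that satisfy
\[
\sup_{r,\lambda}|P(r,\lambda)-V(t_0,\lambda)|\le\varepsilon_0.
\]
They form a complete metric space under the uniform distance. By Step 4 and a Neumann series, we can fix $\varepsilon_0>0$, independent of $t_0$, so that $|R^{-1}|\le c$ for all these families.

Write \eqref{Ric} as $\dot P+\mathcal R(P)=0$. On this space $\mathcal R$ is bounded and Lipschitz, with a constant $c_1$ that is independent of $t_0$ because $|V|\le c$. The map
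\[
P\longmapsto V(t_0,\lambda)+\int_t^{t_0}\mathcal R(P)(r,\lambda)\,dr
\]
preserves symmetry, and it preserves the Borel property by Fubini's theorem. For $h=\min\{h_0,\varepsilon_0/c_1,1/(2c_1)\}$ it is a contraction of the space into itself. Its fixed point extends the regular solution to the left by $h$. Since $h$ does not depend on $t_0$, finitely many extensions reach $t=0$. This completes the proof of our first main result.

\begin{theorem}\label{th:leader}
Assume {\rm(A1)} and {\rm(A2)}.

{\rm(a)} The hierarchy \eqref{Ric} has a unique regular solution on $[0,T]$. It satisfies $P=V$ and $|P|+|R^{-1}|+|K|\le c$.

{\rm(b)} For arbitrary filtrations the game has a unique Stackelberg equilibrium. It is given by $(u_1^*,u_2^*,v^*)=w^*:=w^0[(x_0,0)]$.

{\rm(c)} Assume also {\rm(H)}, and define $\mathbf K$ by \eqref{Kop} with $\lambda=\lambda_0$. Then $w^*(t)=\mathbf K(t)X(t)$, where $X$ is the unique solution of
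\[
dX=(\cA_0+\cB_0\mathbf K)X\,dt+\sum_{i=1}^d(\cA_i+\cB_i\mathbf K)X\,dW_i,\qquad X(0)=(x_0,0).
\]
Moreover $\sup_t\E|w^*(t)|^2\le c|x_0|^2$ and $J_2(u_1^*,u_2^*)=\frac12\ip{P(0,\lambda_0)X(0)}{X(0)}$.
\end{theorem}

\subsection{Range of validity of the two-estimate representation}

In this subsection the filtrations are arbitrary and (H) is not assumed. We write $X$ for the solution of \eqref{X} that belongs to $w^*$. All auxiliary games have $\sE=\R$, and $U_j$ is the restriction of $\mathcal U_j$ to $[t,T]$. We compare two properties of the pair $(\mathcal G^1,\mathcal G^2)$.

\vspace{1mm}
\noindent{\bf (F)}\quad{\it To each set of coefficients satisfying {\rm(A1)} and {\rm(A2)}, in any dimensions $n,k_1,k_2$, one can assign bounded deterministic Borel gains $F_1,\dots,F_4$ such that, for every $x_0$, \eqref{two} holds for a.e.\ $t$. The values $F_i(t)$ depend only on $G_1,G_2$ and on the coefficients on $[t,T]$.}

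\vspace{1mm}
\noindent{\bf (C)}\quad{\it For every $t<T$, the operators $\E^1_t$ and $\E^2_t$ commute. Put
\[
e^0_t=\E^1_t\E^2_t,\qquad e^1_t=\E^1_t-e^0_t,\qquad e^2_t=\E^2_t-e^0_t,\qquad H^m_t=e^m_tL^2(\F_T).
\]
For all $m\in\{0,1,2\}$, $j\in\{1,2\}$, $r\in[t,T)$ and $\eta\in L^2(\F^t)$, there is $\tilde\eta\in L^2(\F^t)$ such that
\begin{equation}\label{C}
\E^j_r(\xi\eta)=\xi\tilde\eta\qquad\text{for all }\xi\in H^m_t.
\end{equation}}

The last requirement in (F) is met by gains that come from a Riccati system with terminal conditions, as in \cite{SWX}. In (C), $H^0_t$ is the common information and $H^j_t$ is the private information of player $j$. Condition \eqref{C} says that later observations treat all elements of one such space alike. We shall prove that (F) and (C) are equivalent. The identification $L^2(\F_T)=L^2(\F_t)\otimes L^2(\F^t)$ is used throughout. Steps 1 and 2 assume (F), and Steps 3--6 assume (C).

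\vspace{2mm}
{\bf Step 1. Test games.}\quad Fix $t<T$, and let $(j_1,\dots,j_l)$ be one of $(1,2)$, $(2,1)$, $(1,2,1)$. Choose $r_1,\dots,r_l\in[t,T)$ with $r_l=t$, and put $I_k=[r_k,r_k+\varepsilon]$ for a small $\varepsilon>0$. Let $f_-$ be a bounded Borel function vanishing outside $[0,t]$, and let $f_+,g$ be bounded Borel functions vanishing outside $(t,T]$. Write
\[
\xi=\cE(f_-),\qquad\eta=\cE(f_+),\qquad\eta'=\cE(g).
\]
Set $g_l=g$, and $g_k=0$ for $k<l$. Consider the state $(y_0,\dots,y_l)$, which starts from $(1,0,\dots,0)$ and follows
\[
dy_0=y_0\ip{f_-+f_+}{dW},\qquad dy_k=1_{I_k}a_k\,ds+y_k\ip{g_k}{dW},\quad1\le k\le l.
\]
Player $j_k$ chooses the scalar control $a_k$, and
\[
2J_j=\sum_{k:\,j_k=j}\E\Big[\int_0^Ta_k^2\,ds+\zeta_k^2\Big],\qquad\zeta_k=y_{k-1}(T)-y_k(T).
\]
Assumptions (A1) and (A2) hold. The follower's problem splits into its summands. The leader has one summand, and the variable $y_{k-1}(T)$ in it does not react to his control. So in equilibrium each $a_k$ minimizes its own summand, given $y_{k-1}(T)$.

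Put $\eta_k(s)=\cE(g_k1_{(s,T]})$. The first-order conditions are
\[
a_k(s)=1_{I_k}(s)\E^{j_k}_s[\eta_k(s)\zeta_k],\qquad y_k(T)=M_k\zeta_k,\qquad\zeta_k=(I+M_k)^{-1}y_{k-1}(T),
\]
where $M_k\zeta=\int_{I_k}\eta_k(s)\E^{j_k}_s[\eta_k(s)\zeta]ds$. The operators $\zeta\mapsto\E[\eta_k(s)\zeta|\F_s]$ are uniformly bounded on $L^2$, because $\eta_k(s)$ is independent of $\F_s$. They are strongly continuous in $s$, as one checks on exponentials. Thus $M_k\ge0$ and $\|M_k\|=O(\varepsilon)$. For $k<l$, right-continuity of the filtrations gives $M_k/\varepsilon\to\E^{j_k}_{r_k}$ strongly. Hence $\zeta_l=Z_\varepsilon\xi$, where $Z_\varepsilon$ is a bounded operator on $L^2(\F_t)$ with values in $L^2(\F_T)$, independent of $f_-$, and
\begin{equation}\label{limit}
\varepsilon^{1-l}Z_\varepsilon\xi\longrightarrow\E^{j_{l-1}}_{r_{l-1}}\cdots\E^{j_1}_{r_1}(\xi\eta)\qquad\text{for every }\xi\in L^2(\F_t).
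\end{equation}

No control acts before time $t$, so $X(t)=(\xi,0,\dots,0)$. Put $j=j_l$ and $i=3-j$. Let $f_-$ run through a countable dense family. The gains at times $s>t$ do not depend on $f_-$. Choose times $s\downarrow t$ at which \eqref{two} and the formula for $a_l$ hold for the whole family, and along which the bounded gains converge. Since $X$ is continuous in $L^2$, the limit of the $a_l$ component of \eqref{two} is
\[
\E^j_t[\eta'Z_\varepsilon\xi]=\kappa_1^\varepsilon\E^j_t\xi+\kappa_2^\varepsilon\E^j_t\E^i_t\xi.
\]
The numbers $\kappa_1^\varepsilon,\kappa_2^\varepsilon$ do not depend on $\xi$, so the identity extends to all $\xi\in L^2(\F_t)$. A finite-dimensional space of operators is closed under strong limits. By \eqref{limit} there are therefore numbers $\kappa_1,\kappa_2$ with
\begin{equation}\label{word}
\E^j_t\big[\eta'\,\E^{j_{l-1}}_{r_{l-1}}\cdots\E^{j_1}_{r_1}(\xi\eta)\big]=\kappa_1\E^j_t\xi+\kappa_2\E^j_t\E^i_t\xi\qquad\text{for all }\xi\in L^2(\F_t).
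\end{equation}

\vspace{2mm}
{\bf Step 2. (F) implies (C).}\quad Take the chain $(1,2,1)$ with all $r_k=t$ and $\eta=\eta'=1$. Then
\[
\E^1_t\E^2_t\E^1_t=\kappa_1\E^1_t+\kappa_2\E^1_t\E^2_t.
\]
If $\kappa_2\ne0$, then $\E^1_t\E^2_t$ is self-adjoint. If $\kappa_2=0$, applying both sides to a constant gives $\kappa_1=1$, and so $\E^1_t\le\E^2_t$. In both cases the two projections commute.

Next take the chain $(i,j)$ with $r_1=r$, and let $m\in\{0,j\}$. Pair \eqref{word} with $\xi'\in H^m_t$. This gives
\[
\E\big[\xi\eta\,\E^i_r(\xi'\eta')\big]=\kappa\,\E[\xi\xi']\qquad\text{for all }\xi\in L^2(\F_t),
\]
where $\kappa=\kappa_1+\kappa_2$ if $m=0$, and $\kappa=\kappa_1$ if $m=j$. The exponentials $\eta$ are total in $L^2(\F^t)$. Taking $\xi\perp\xi'$ therefore shows that $\E^i_r(\xi'\eta')=\xi'\tilde\eta$ for some $\tilde\eta\in L^2(\F^t)$. Taking $\xi=\xi'\ne0$ gives $\E[\eta\tilde\eta]=\kappa$, so $\tilde\eta$ does not depend on $\xi'$. By linearity and continuity in $\eta'$, \eqref{C} holds for $\E^i_r$ on $H^0_t$ and on $H^j_t$.

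Since $1\in H^0_t$, it follows that $\E^i_r$ maps $L^2(\F^t)$ into itself. Every $\xi\in H^i_t$ is $\mathcal G^i_r$-measurable, so $\E^i_r(\xi\eta)=\xi\,\E^i_r\eta$. This is the remaining case of \eqref{C}.

\vspace{2mm}
{\bf Step 3. Private information is released all at once.}\quad Assume (C) from now on. We claim that
\begin{equation}\label{once}
\text{for $i\ne j$ and $t\le r<T$, the operator $\E^i_r$ is either zero or the identity on $H^j_t$.}
\end{equation}
By \eqref{C} with $\eta=1$, we have $(I-\E^i_r)\xi=\xi\mu_{t,r}$ on $H^j_t$, where $\mu_{t,r}$ is a function of the increments of $W$ on $[t,r]$. Put $\mu_{t,r}=0$ if $H^j_t=\{0\}$; in that case there is nothing to prove. Otherwise, for $t\le s\le r$ and $\xi\in H^j_t$, we have $(I-\E^i_s)\xi=e^j_s\xi\in H^j_s$. Since $I-\E^i_r=(I-\E^i_r)(I-\E^i_s)$, we obtain
\[
\mu_{t,r}=\mu_{t,s}\,\mu_{s,r}.
\]

Write $\mu=\mu_{t,r}$. As $I-\E^i_r$ is an orthogonal projection, $\E\mu^2=\E\mu$. The space $H^j_t$ contains a bounded $\xi\ne0$, because $e^j_t$ preserves boundedness. Then $\xi\mu$ is bounded, and so is $\mu$, by independence. Suppose that $\mu\ne0$, and put $M=\mu/\E\mu$. For every $s$, $M$ is the product of an $\F_s$-measurable and an $\F^s$-measurable variable, both of mean one. Hence
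\[
M(\bs)=M(\bs\cap[0,s])\otimes M(\bs\cap(s,T])\qquad\text{for a.e. }\bs.
\]
Using all rational $s$, we get $M(\bs)=f(s_1)\otimes\dots\otimes f(s_l)$, where $f$ is the first-order kernel. So $M=\cE(f)$; this is the classical description of factorizable vectors \cite{Gui}. Boundedness forces $f=0$. Thus $\mu$ is the constant $0$ or $1$, which proves \eqref{once}.

It follows that for $t\le s<T$, each $H^m_t$ is contained in one of $H^0_s,H^1_s,H^2_s$.

\vspace{2mm}
{\bf Step 4. Factorization of the critical point.}\quad Fix $t<T$ and $e=e^m_t\ne0$. Let $U$ be a bounded operator on $L^2(\F_t)$ with $U=eUe$, and put $\widehat U=U\otimes I$. By \eqref{C}, each self-adjoint operator $\E^j_r$, $t\le r<T$, leaves $H^m_t\otimes L^2(\F^t)$ invariant and acts there on the second factor only. So it commutes with $\widehat U$ and $\widehat U^*$. These two operators also preserve adaptedness on $[t,T]$, and they commute with deterministic matrices and with Lebesgue and It\^o integrals on $[t,T]$. Therefore
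\[
\fB_t\big((U\Xi,\widehat Uw),(0,w')\big)=\fB_t\big((\Xi,w),(0,\widehat U^*w')\big),
\]
and uniqueness of the critical point gives $w^t[U\Xi]=\widehat Uw^t[\Xi]$.

Take a unit vector $\xi_0\in H^m_t$. With $U$ the projection onto $\xi_0$, we get $w^t[\xi_0a]=\xi_0\Gamma^m_ta$ for $a\in\R^{2n}$, where $\Gamma^m_t(\cdot)$ is an $\F^t$-measurable matrix process. Rank-one operators carry this identity to all other elements of $H^m_t$. Finally take $U=e$ and condition on $\F_t$. For every $\Xi\in L^2(\F_t;\R^{2n})$ we obtain
\begin{equation}\label{factor}
w^t[e\Xi](r)=\Gamma^m_t(r)\,e\Xi,\qquad e\big(w^t[\Xi](r)\big)=\E[\Gamma^m_t(r)]\,e\Xi.
\end{equation}

\vspace{2mm}
{\bf Step 5. A short-time estimate.}\quad Let the components of $\Xi$ lie in $H^m_t$, and let $s=t+h<T$. We show that
\begin{equation}\label{short}
\E\int_t^{t+h}|w^t[\Xi]|^2dr\le c\,h\|\Xi\|^2.
\end{equation}
Let $\tilde w$ be zero on $[t,s)$ and equal to $w^s[\Xi]$ on $[s,T]$. Let $\tilde X$ be its state, started from $\Xi$ at time $t$. For an admissible $w'$, let $X'$ be its state, started from $0$ at time $t$. Since $w^s[\Xi]$ is critical on $[s,T]$,
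\begin{align*}
\fB_t\big((\Xi,\tilde w),(0,w')\big)={}&\E\int_t^s\ip{\cQ\tilde X}{X'}dr+\fB_s\big((\tilde X(s)-\Xi,0),(X'(s),w'|_{[s,T]})\big)\\
&+\fB_s\big((\Xi,w^s[\Xi]),(X'(s),0)\big).
\end{align*}
The first two terms are bounded by $c\sqrt h\|\Xi\|\|w'\|$, because $\|\tilde X(s)-\Xi\|\le c\sqrt h\|\Xi\|$.

Consider the third term. By Step 3 and by \eqref{factor} at time $s$, the control $w^s[\Xi]$ and its state are $\F_t\vee\F^s$-measurable. The uncontrolled state started from $X'(s)$ is $\Phi X'(s)$, where the fundamental matrix $\Phi$ is $\F^s$-measurable. Conditioning on $\F_t\vee\F^s$, we may thus replace $X'(s)$ by
\[
\E[X'(s)|\F_t]=\int_t^s\E[\cA_0X'+\cB_0w'|\F_t]\,dr,
\]
whose norm is at most $c\sqrt h\|w'\|$. So the third term obeys the same bound. Now \eqref{Hess} gives $\|w^t[\Xi]-\tilde w\|\le c\sqrt h\|\Xi\|$, and \eqref{short} follows.

\vspace{2mm}
{\bf Step 6. (C) implies (F).}\quad Put
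\[
K^m_h(t)=\frac1h\int_t^{t+h}\E[\Gamma^m_t(r)]\,dr,
\]
and put $K^m_h(t)=0$ if $e^m_t=0$ or $t+h\ge T$. By \eqref{short}, $|K^m_h(t)|\le c$. Let $K^m(t)$ be the lexicographically smallest limit point of the sequence $K^m_{1/l}(t)$, $l\ge1$. It is bounded by $c$ and depends only on the data on $[t,T]$.

These functions are Borel. Indeed, the operator in \eqref{Hess} is the compression of the one at time $0$ to controls supported in $[t,T]$. It is strongly continuous in $t$ and has a uniformly bounded inverse. Hence, for each fixed $\Xi$, the control $w^t[e^m_t\Xi]$, extended by zero, is right-continuous in $t$. By \eqref{factor}, so is $K^m_h(t)e^m_t\Xi$ for $t<T-h$. A countable dense set of $\Xi$ shows that $K^m_h$ is Borel, and then so is $K^m$.

The restriction of $w^*$ to $[t,T]$ is $w^t[X(t)]$, as one sees by testing with controls supported in $[t,T]$. So \eqref{factor} gives, for $t+h<T$,
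\[
e^m_t\Big(\frac1h\int_t^{t+h}w^*(r)dr\Big)=K^m_h(t)\,e^m_tX(t).
\]
At every Lebesgue point of the $L^2$-valued function $w^*$, we conclude that $e^m_tw^*(t)=K^m(t)e^m_tX(t)$. Since $u_j^*(t)=(e^0_t+e^j_t)u^*_j(t)$, this yields \eqref{two}. Our second main result is now proved.

\begin{theorem}\label{th:iff}
Let $\mathcal G^1,\mathcal G^2$ be any complete right-continuous subfiltrations of the Brownian filtration. Then {\rm(F)} holds if and only if {\rm(C)} holds. If {\rm(C)} fails, then {\rm(F)} already fails within the class of games with $n\le4$, control independent diffusions, $Q_j=0$, $G_j\ge0$ and $N_j=I$.
\end{theorem}

\begin{example}\label{ex:list}
For linear information, $\E^j_r(\xi\eta)=\E^j_r\xi\cdot\E^j_r\eta$ for $\xi\in L^2(\F_t)$ and $\eta\in L^2(\F^t)$, and $\E^j_r\eta\in L^2(\F^t)$. So in this class, (C) is equivalent to the commutation of $\E^1_t$ and $\E^2_t$ for all $t<T$, together with \eqref{once}.

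(a) Condition (C) holds for the information of \cite{SWX}. It still holds if the players pool all their information at finitely many fixed dates, since $H^j_t$ is then released at the next such date.

(b) It fails in Example \ref{ex:pa} when $0<\theta_1<T$. For small $t>0$ we have $W_2(t)\in H^2_t$, while $\E^1_rW_2(t)=W_2(r-\theta_1)$ for $\theta_1<r<\theta_1+t$. This contradicts \eqref{once}.

(c) It fails if player $j$ observes $\ip{a_j}{W}$, for unit vectors with $0<|\ip{a_1}{a_2}|<1$. Here $\E^1_t$ and $\E^2_t$ do not commute for $t>0$. Theorem \ref{th:leader}(c) still applies to this case and to (b).

(d) It fails if a player sees only one sample $W_1(t_1)$, from time $t_1\in(0,T)$ on. His estimate of $\eta=W_1(t_1)-W_1(t)$, where $0<t<t_1$, is not $\F^t$-measurable. So \eqref{C} fails for $\xi=1$.

(e) Let $\mathcal G^j_t$ be generated by $W_3(s)$ and $W_j(s)W_j(s')$ for $s,s'\le t$, so that each player sees his own noise only up to a global sign. Then $\E^j_r$ keeps the kernel components with $\bs\subset[0,r]$ that contain the index $j$ an even number of times and do not contain the index $3-j$. Hence this non-Gaussian structure satisfies both (H) and (C).
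\end{example}

\section{A special solvable case: Deterministic delays}

Suppose that player $j$ learns $dW_i(s)$ at the date $\tau^j_i(s)\in[s,T]$, where each $\tau^j_i$ is an arbitrary Borel function. The value $T$ means that the shock is never learnt in time to be used. This is linear information, with $\Pi_j(t,s)$ the diagonal matrix with entries $1_{\{\tau^j_i(s)\le t\}}$. Note that $\E^j_T=I$.

For $a,b\in[0,T]$, let $\lambda[a,b]$ be the pattern with $\sE=\R$ and
\[
\pi_1(r,\bs)=1_{\{r\ge a\}}\bigotimes_k\Pi_1(r,s_k),\qquad\pi_2(r,\bs)=1_{\{r\ge b\}}\bigotimes_k\Pi_2(r,s_k).
\]
The original game is $(0,\lambda[0,0])$. Splitting $\R^d$ into its coordinate axes gives
\begin{equation}\label{split}
\lambda[a,b]\star s=\bigoplus_{i=1}^d\lambda\big[a\vee\tau^1_i(s),\,b\vee\tau^2_i(s)\big].
\end{equation}
The game of a direct sum of patterns splits into separate games, so $P=V$ is block diagonal on it. Write $P(t;a,b)=P(t,\lambda[a,b])$ and
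\[
P_i(t;a,b)=P\big(t;a\vee\tau^1_i(t),\,b\vee\tau^2_i(t)\big).
\]
Then \eqref{Ric} becomes a closed system of $2n\times2n$ equations:
\begin{equation}\label{Ricab}
\left\{
\begin{aligned}
&\dot P+P\cA_0+\cA_0^\top P+\sum_{i=1}^d\cA_i^\top P_i\cA_i+\cQ-L^\top R^{-1}L=0,\qquad P(T;a,b)=\mathbf G,\\
&R=\pi\Big(\cN+\sum_{i=1}^d\cB_i^\top P_i\cB_i\Big)\pi+I-\pi,\qquad L=\pi\Big(\cB_0^\top P+\sum_{i=1}^d\cB_i^\top P_i\cA_i\Big),\\
&\pi=\mathrm{diag}\big(1_{\{t\ge a\}}I_{k_1},\,1_{\{t\ge b\}}I_{k_2},\,1_{\{t\ge a\}}I_{k_1}\big).
\end{aligned}
\right.
\end{equation}
Let $K_1(t;a,b)$ and $K_2(t;a,b)$ be the first two block rows of $-R^{-1}L$.

\begin{theorem}\label{th:delay}
Assume {\rm(A1)} and {\rm(A2)}. For any Borel dates $\tau^j_i(s)\in[s,T]$, system \eqref{Ricab} has a unique bounded symmetric Borel solution with bounded $R^{-1}$. The equilibrium is
\begin{equation}\label{fbdelay}
\begin{aligned}
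u_1^*(t)&=K_1(t;t,t)\,\E^2_t\E^1_tX(t)+\int_{(t,T]}K_1(t;t,b)\,d_b\big(\E^2_b\E^1_tX(t)\big),\\
u_2^*(t)&=K_2(t;t,t)\,\E^1_t\E^2_tX(t)+\int_{(t,T]}K_2(t;a,t)\,d_a\big(\E^1_a\E^2_tX(t)\big),
\end{aligned}
\end{equation}
where the integrals are spectral integrals for the increasing families of projections $\E^2_b$ and $\E^1_a$.
\end{theorem}

\begin{proof}
Existence follows from Theorem \ref{th:leader} and \eqref{split}. Conversely, a solution in the stated class defines by direct sums a regular solution on the patterns $\lambda[a,b]\star\bs$. These are the only patterns used in \eqref{verif} for the game $(t,\lambda[a,b])$. So the solution equals $V(t,\lambda[a,b])$, and it is unique.

Give the component $(i_1,\dots,i_l)$ of a kernel at $\bs$ the dates $a=\max_k\tau^1_{i_k}(s_k)$ and $b=\max_k\tau^2_{i_k}(s_k)$, with $a=b=0$ for $\bs=\emptyset$. By \eqref{split}, the row of $\mathbf K(t)$ that gives $u_j^*$ multiplies this component by $K_j(t;a,b)$. The operator $\E^1_r$ keeps the component exactly when $a\le r$, and $\E^2_r$ keeps it exactly when $b\le r$. The game $(t,\lambda[a,b])$ depends on the dates only through $a\vee t$ and $b\vee t$, and hence so does $K_j(t;a,b)$. Finally, $K_1=0$ for $a>t$ and $K_2=0$ for $b>t$. Grouping the components by their dates gives \eqref{fbdelay}.
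\end{proof}

Each player thus splits his estimate of $X(t)$ according to the date at which the other player will learn each part, and he applies a separate gain to each part.

For the information of \cite{SWX} we have $\tau^1(s)=(s,T,s)$ and $\tau^2(s)=(T,s,s)$. Only the four matrices $P^{ab}=P(\cdot\,;a,b)$ with $a,b\in\{0,T\}$ occur. They are coupled as follows, and can be computed in the order shown:
\[
\begin{array}{c|ccc}
P&P_1&P_2&P_3\\\hline
P^{TT}&P^{TT}&P^{TT}&P^{TT}\\
P^{0T}&P^{0T}&P^{TT}&P^{0T}\\
P^{T0}&P^{TT}&P^{T0}&P^{T0}\\
P^{00}&P^{0T}&P^{T0}&P^{00}
\end{array}
\]
With $\hat X=\E^1_tX$, $\check X=\E^2_tX$ and $\check{\hat X}=\E^2_t\E^1_tX$, formula \eqref{fbdelay} reduces to
\begin{align*}
u_1^*&=K_1(t;0,0)\check{\hat X}+K_1(t;0,T)(\hat X-\check{\hat X}),\\
u_2^*&=K_2(t;0,0)\check{\hat X}+K_2(t;T,0)(\check X-\check{\hat X}).
\end{align*}
This is the representation sought in \cite{SWX}, now under (A1) and (A2) alone.

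\begin{remark}\label{rem:source}
The 2018 arXiv version of \cite{SWX} derives the follower's response from the full-information equation \eqref{Sigma}. This needs a correction when an unobserved noise multiplies the state. Take $dx=u_1dt+x\,dW_2$, $Q_1=0$, $N_1=G_1=1$ and $x_0=1$. Then $\Sigma\equiv1$, and that formula gives $u_1(t)=-e^{-t}$. Optimality requires $u_1(t)+\E[\Phi(T,t)x(T)]=0$, where $\Phi$ is the stochastic exponential of $W_2$. The left side is continuous in $t$, and at $t=0$ it equals
\[
-1+e^T-\int_0^Te^{T-2s}ds=\cosh T-1\ne0.
\]
For this reason we derived the Riccati system afresh. We make no claim about the solvability of the system as printed there.
\end{remark}

\section{A continuous-time principal-agent problem}

We return to Example \ref{ex:pa}. After a constant coordinate is added to the state, it is a case of Section 3 with
\[
\tau^1(s)=\big(s,(s+\theta_1)\wedge T,s\big),\qquad\tau^2(s)=\big((s+\theta_2)\wedge T,s,s\big).
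\]
The noise is additive, so by Lemma \ref{lem:chaos}(a) the kernel components of $x$ do not interact. Each is the state of a deterministic game. The mean starts from $x_0$ at time $0$. The coefficient of $dW_i(s)$ starts from $\sigma_i$ at time $s$. All higher kernels start from zero and stay there. We can therefore ignore the added coordinate.

Consider one such game at time $t$, with dates $a,b$ and initial pair $(\xi,\chi)$. Put
\[
\kappa=1+g_1\big(T-(a\vee t)\big),\qquad\vartheta=T-(b\vee t),\qquad D=\kappa^2+g_2\vartheta.
\]
From time $a\vee t$ on, the agent plays $u_1=-g_1x(T)$. So $x(T)=(\xi+\int u_2\,dr)/\kappa$. The function \eqref{Psi} is $\int u_2^2dr+g_2x(T)^2+2g_1\chi x(T)$. Its minimizer is the constant $u_2=-(g_2\xi+g_1\kappa\chi)/D$ on $[b\vee t,T]$. Substitution gives
\[
P(t;a,b)=\frac1D\begin{pmatrix}g_2&g_1\kappa\\g_1\kappa&-g_1^2\vartheta\end{pmatrix},
\]
and the gains in \eqref{fbdelay} are
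\[
K_1(t;a,b)=-\frac{1_{\{t\ge a\}}}{D}\begin{pmatrix}g_1\kappa&-g_1^2\vartheta\end{pmatrix},\qquad
K_2(t;a,b)=-\frac{1_{\{t\ge b\}}}{D}\begin{pmatrix}g_2&g_1\kappa\end{pmatrix}.
\]
Put $\nu(a,b)=g_2/[(1+g_1(T-a))^2+g_2(T-b)]$. Adding the values of the deterministic games, we find the principal's cost
\[
J_2(u_1^*,u_2^*)=\frac12\nu(0,0)x_0^2+\frac12\sum_{i=1}^3\sigma_i^2\int_0^T\nu\big(\tau^1_i(s),\tau^2_i(s)\big)ds.
\]

At time $t$, the principal's gain on the part of the gap that the agent will learn at date $a>t$ is $-\nu(a,t)$. Its size increases strictly with $a$: the later the agent can help, the more the principal does himself. The principal's cost is nondecreasing in both lags. In this model he never profits from delaying his own reports.

\section{Concluding remarks}

For deterministic coefficients satisfying (A1) and (A2), the Riccati hierarchy is globally solvable, and under (H) it gives the equilibrium in feedback form. The two-estimate representation of \cite{SWX}, in the sense of (F), holds exactly for the pairs of filtrations that satisfy (C).

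Several questions are not answered here. Without (H) we have no Riccati equation, and the gains in Theorem \ref{th:iff} are obtained as limits. It would be useful to find a substitute for \eqref{Ric} for sampled observations, where both (H) and (C) fail. Random coefficients, indefinite weights for the leader, and observations that depend on the controls are also outside the present proofs.

\end{document}
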